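# Nested Fractional Cache Allocation under a Changing Network-Wide Budget: A Tight 2/e Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who rents cache storage can change its network-wide budget at any time, but the optimal allocations for two budgets may have little in common. We ask how much caching gain is lost if allocations must be *nested*, so that a budget increase evicts nothing and a budget cut fetches nothing. We answer this exactly for fractional allocations, which model ideal coded caches, under known demand, fixed routes, and per-node capacity limits. One nested schedule, computable in polynomial time, attains a fraction $2/e\approx0.736$ of the optimal gain at every integer budget. No larger constant is possible, even with unlimited computation and tree routing. If the schedule may use $\beta\ge1$ times the storage, both per node and in total, the exact worst-case ratio is $\min_{q\ge1}(q+\beta)q^{-q/(q-1)}$. The guarantee extends to nonnegative monotone concave objectives with diminishing returns over integer polymatroids. The impossibility result also holds for randomized placement of whole items.

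**Index Terms:** Caching, incremental optimization, Information-Centric Networking

## I. Introduction

When routers run in cloud data centers, cache sizes become decision variables. Mai, Ioannidis, Pesavento, and Benmohamed [1] model this by giving the network a total storage budget $M$, along with a capacity limit at each node. Their distributed algorithm moves storage between nodes to maximize a smoothed concave relaxation of the caching gain. In one experiment they cut the budget during the run and let the algorithm converge again.

Optimizing again after a budget change can move a great deal of data. A larger budget may make it worthwhile to replicate an item near its consumers. The upstream copy then becomes useless and is replaced. A budget cut reverses this, so the network has to download content in order to shrink.

For a single cache the remedy is the inclusion property [4]: the contents at each size are contained in the contents at every larger size. We ask what this property costs in a network whose size parameter is the global budget.

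We study the question for the relaxation $L$ used in [1], which is also the exact gain of caches that store ideal coded symbols. Demand and routes are fixed and known, and budgets are integers. Our contributions are as follows.

- We show that every network has a nested fractional schedule with at least $2/e$ of the optimal gain at all budgets simultaneously. The schedule is deterministic and is found by linear programming. The best published guarantee we know for nested solutions under both kinds of capacity constraint is the greedy ratio $1/2$.

- We prove that $2/e$ is optimal, with no complexity assumption. The hard instances have one server, and the routes of each item form a tree. They also rule out any ratio above $2/e$ for randomized nested placement of whole items.

- We determine the exact ratio for every over-provisioning factor $\beta\ge1$. The loss is asymptotic to $e^{-\beta-1}$, so no finite factor removes it.

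Section II reviews related work and Section III states the problem. Section IV describes the greedy schedule and the linear program. Section V proves the guarantee, and Section VI proves that it is tight. Section VII gives numerical examples, and Section VIII concludes.

## II. Related Work

For fixed cache sizes, Shanmugam et al. [3] and Ioannidis and Yeh [2] maximize a concave relaxation and round the solution, obtaining a $(1-1/e)$-approximation. Mai et al. [1] add the global budget. The interpretation of the relaxation through coded storage comes from [3]. These works treat one set of capacities at a time. For coded caches that problem is solved exactly, so the loss we measure is due to nesting alone.

Solutions that are good for all cardinalities were studied by Hassin and Rubinstein [6], who obtained the ratio $1/\sqrt2$ for weighted matchings. Matuschke, Skutella, and Soto [7] showed that the best randomized ratio lies between $1/\ln4$ and $(1+1/\sqrt2)/2\approx0.854$. We borrow their minimax link between a known distribution of budgets and a guarantee at every budget. Bernstein et al. [8] treat incremental maximization for general classes of set functions. For monotone submodular functions under a cardinality constraint alone, Bienkowski et al. [9] recently showed that the best deterministic ratio with unlimited computation lies between about $1/1.373$ and $4/5$. Our problem is fractional and has node limits as well, and our bounds match.

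In online allocation, resources arrive in an unknown order and are assigned irrevocably. The optimal ratio is $1-1/e$ for AdWords with small bids [10]. The guarantee extends to separable concave returns [11] and to concave objectives with diminishing returns [12]. Splitting a concave function into a linear part and an intercept, as we do in Section V, is standard in this literature. Our hard instance can also be viewed as a budgeted allocation problem. The difference is that we know the whole instance in advance and lack only the final budget.

## III. Preliminaries and Problem Formulation

### A. Notational Conventions

Let $[n]=\{1,\dots,n\}$. Vector inequalities are coordinatewise. For $Y\in\mathbb R_+^E$ and $S\subseteq E$, write $Y(S)=\sum_{u\in S}y_u$ and $\|Y\|=Y(E)$.

### B. System Model

We use the model of [1], with nodes $\mathcal V$, catalog $\mathcal C$, and link costs $w\ge0$. A request $(i,p)\in\mathcal R$ for item $i$ has rate $\lambda_{(i,p)}$. It follows a simple path $p$ that ends at the first designated server of $i$ that it meets. The budget $M$ and the integer node limits $\bar c_v\le|\mathcal C|$ count only storage beyond the servers' permanent copies.

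Put $E=\mathcal V\times\mathcal C$. The gain of an allocation $Y\in\mathbb R_+^E$ is

$$
L(Y)=\sum_{(i,p)\in\mathcal R}\lambda_{(i,p)}\sum_{k=1}^{|p|-1}w_{p_{k+1}p_k}\min\Big\{1,\sum_{l=1}^k y_{p_li}\Big\}. \tag{1}
$$

On 0–1 allocations, $L$ equals the uncoded caching gain $F$. For fractional $Y$, suppose node $v$ stores $y_{vi}$ units of coded symbols of item $i$, all stored symbols are distinct, and any one unit suffices to decode. A request collects symbols along its path, and each link carries only the amount still missing. The saving is then exactly (1).

The node limits define

$$
P=\Big\{Y\ge0:\ \sum_i y_{vi}\le\bar c_v\ \text{ for all }v\Big\},\qquad n=\sum_v\bar c_v .
$$

We omit the constraints $y_{vi}\le1$, since clipping entries at 1 preserves the gain, feasibility, and coordinatewise order. Let $L_M^*$ be the maximum of $L$ over $\{Y\in P:\|Y\|\le M\}$. Let $F_M^*\le L_M^*$ be the maximum over the 0–1 points of this set.

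### C. Problem Statement

For $\beta\ge1$, a *$\beta$-schedule* is a sequence of allocations with

$$
0\le Y_1\le\dots\le Y_n,\qquad Y_n\in\beta P,\qquad \|Y_M\|\le\beta M\quad\text{for all }M\in[n]. \tag{2}
$$

The network uses $Y_M$ when the budget is $M$. The main case is $\beta=1$, where all the original constraints hold. Our problem is the following.

*(NestedCG) Find a $\beta$-schedule that maximizes $\min_M L(Y_M)/L_M^*$.*

Budgets whose optimum is zero are ignored in such ratios. We will show that the worst-case value of (NestedCG) is

$$
\rho(\beta)=\inf_{q\ge1}\frac{1+\beta/q}{s_q},\qquad s_q=q^{1/(q-1)},\quad s_1=e. \tag{3}
$$

Note that $s_q$ is continuous in $q$ and that $1<s_q\le e$.

*Remark 1:* Letting the allocation depend on the history of budgets does not help. If a policy never evicts when the budget rises, then its response to the budgets $1,2,\dots,n$ satisfies (2).

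## IV. Centralized Approaches

### A. The Greedy Schedule

Repeatedly adding the feasible pair $(v,i)$ of largest marginal gain produces a 1-schedule $X_1,\dots,X_n$ of whole items. Its first $M$ steps are a greedy run on a matroid truncated to rank $M$. Hence $F(X_M)\ge F_M^*/2$ for every $M$ [5]. The weakness of this rule is that it may fill a node with an item that other nodes will serve later.

### B. Linear Programming

Each $L_M^*$ is the value of a linear program, obtained by introducing one variable for each minimum in (1). With the same device, (NestedCG) becomes the linear program

$$
\max\{\gamma:\ \text{(2) holds and }L(Y_M)\ge\gamma L_M^*\text{ for all }M\in[n]\}. \tag{4}
$$

It has polynomial size because $n\le|\mathcal V||\mathcal C|$. The best schedule is therefore easy to compute, and it remains to determine how good it is.

## V. Nested Schedules Based on Mixing Optimal Allocations

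We prove the guarantee in a more general setting. Call a continuous concave function $f:\mathbb R_+^E\to\mathbb R_+$ *admissible* if there is a map $g:\mathbb R_+^E\to\mathbb R_+^E$ such that, for all $Y,Y'$,

$$
f(Y')\le f(Y)+g(Y)\cdot(Y'-Y),\qquad Y\le Y'\ \Rightarrow\ g(Y)\ge g(Y'). \tag{5}
$$

Such a function is nondecreasing. The gain (1) has the form $\sum_S W_S\min\{1,Y(S)\}$ with $W_S\ge0$. It is admissible, with $g_u(Y)$ equal to the sum of $W_S$ over the sets $S\ni u$ that have $Y(S)<1$. The smoothed gain of [1] is admissible too.

Throughout this section $P$ may be any integer polymatroid,

$$
P=\{Y\ge0:\ Y(S)\le\operatorname{rk}(S)\text{ for all }S\subseteq E\},\qquad n=\operatorname{rk}(E).
$$

Here $\operatorname{rk}$ is integer-valued, monotone, and submodular, with $\operatorname{rk}(\emptyset)=0$. For caches, $\operatorname{rk}(S)$ is the total capacity of the nodes that appear in $S$. We use two facts due to Edmonds [13]. Every maximal point of $P$ has mass $n$, and for every $\pi\ge0$,

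$$
\max_{Y\in P}\pi\cdot Y=\int_0^\infty\operatorname{rk}(\{u:\pi_u>t\})\,dt. \tag{6}
$$

Let $Y_k^*$ maximize $f$ over $\{Y\in P:\|Y\|\le k\}$, and put $f_k^*=f(Y_k^*)$. By the first fact and monotonicity, we may take $\|Y_k^*\|=k$.

The construction cuts each $Y_k^*$ into $k$ pieces of unit mass. The $j$th budget increment is spent on a mixture of the $j$th pieces of $Y_j^*,\dots,Y_n^*$. We first choose the mixing weights and then the pieces.

### A. The Mixing Weights

Define

$$
B(q)=\frac{q\ln q-q+1}{q-1-\ln q}\quad(q>1),\qquad B(1)=1.
$$

This function is continuous on $[1,\infty)$ and tends to infinity. For the rest of this section, fix $q\ge1$ with $B(q)=\beta$.

For $s\in[1,s_q]$, let

$$
\ell(s)=\int_1^s\tau^{q-2}\,d\tau,\qquad \sigma(s)=s\,(1-\ell(s)).
$$

Direct calculation gives

$$
s^{q-1}=1+(q-1)\ell(s),\qquad \ell(s_q)=1,\qquad \sigma'(s)=-q\,\ell(s). \tag{7}
$$

Thus $\sigma$ is a decreasing bijection from $[1,s_q]$ onto $[0,1]$. Define $h$ on $[1,s_q]$ and $\xi$ on $[0,1]$ by

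$$
h(s)=(q+\beta)s^{-q}\ell(s),\qquad \xi(\sigma(s))=(q+\beta)s^{-q}.
$$

For $\beta=q=1$, these are $\sigma(s)=s(1-\ln s)$, $h(s)=2\ln(s)/s$, and $\xi(\sigma(s))=2/s$.

**Lemma 1.** The following statements hold.

(i) $h(1)=0$, $h'\ge0$, and $h(s_q)=(1+\beta/q)/s_q$.

(ii) $\int_1^{s_q}s\,h'(s)\,ds=1$ and $\int_0^1\xi(r)\,dr=\beta$.

(iii) If $0<t\le T$ and $\varphi:(0,T]\to\mathbb R_+$ is nondecreasing, then

$$
\int_1^{s_q}h'(s)\,\varphi(t/s)\,ds\ \le\ \frac{\xi(t/T)}{T}\int_0^T\varphi .
$$

*Proof:* By (7), $h'(s)=(q+\beta)s^{-q-1}(1-\ell(s))\ge0$. Together with $s_q^q=qs_q$, this gives (i).

For (ii), we first check that $\int_1^{s_q}h=\beta/q$. When $q=1$, this reads $\int_1^e2\ln(s)/s\,ds=1$. When $q>1$, it follows by multiplying the identities

$$
\int_1^{s_q}s^{-q}\ell(s)\,ds=\frac{q\ln q-q+1}{q(q-1)^2},\qquad q+\beta=\frac{(q-1)^2}{q-1-\ln q}.
$$

Integration by parts now gives $\int s\,h'=s_qh(s_q)-\beta/q=1$. The substitution $r=\sigma(s)$ gives $\int_0^1\xi=q\int h=\beta$.

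For (iii), fix $s\in[1,s_q]$ and consider $\tau\mapsto\tau^{-q}(1-\sigma(\tau)/s)$ on $[1,s_q]$. By (7), its derivative is $q\tau^{-q-1}(\tau/s-1)$. Its minimum is therefore attained at $\tau=s$ and equals $s^{-q}\ell(s)$. Hence

$$
h(s)\le\xi(r)\,(1-r/s)\qquad\text{for all }r\in[0,1]. \tag{8}
$$

By decomposing $\varphi$ into level sets, it suffices to treat the indicator of $(\theta,T]$, where $0\le\theta\le T$. If $\theta\ge t$, the left side of (iii) is zero. Otherwise it equals $h(s)$ with $s=\min\{t/\theta,s_q\}$, reading $t/0$ as $\infty$. Put $r=t/T$. Since $\theta\le t/s$, the right side is

$$
\xi(r)(1-\theta/T)\ge\xi(r)(1-r/s),
$$

and (8) completes the proof. ∎

### B. Cutting the Optimal Allocations

Arbitrary pieces could overload a node, since the node may appear in different positions for different $k$. The next lemma shows that the cuts can be coordinated.

**Lemma 2.** Let $a_{jk}\ge0$ for $1\le j\le k\le n$, with $\sum_{k\ge j}a_{jk}\le\beta$ for every $j$. There are vectors $Z_{jk}\ge0$ such that

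$$
\|Z_{jk}\|=1,\qquad \sum_{j=1}^kZ_{jk}=Y_k^*,\qquad \sum_{j\le k}a_{jk}Z_{jk}\in\beta P .
$$

*Proof:* Let $\mathcal Z$ be the set of sums $\sum a_{jk}Z_{jk}$ over all nonnegative families satisfying the first two conditions. It is a nonempty compact convex subset of $\mathbb R_+^E$. Suppose it does not meet $\beta P$. Since $P$ is closed downward in $\mathbb R_+^E$, it does not meet $\beta P-\mathbb R_+^E$ either. Separation gives $\pi\ge0$ with

$$
\min_{Z\in\mathcal Z}\pi\cdot Z>\beta\max_{Y\in P}\pi\cdot Y. \tag{9}
$$

Let $E_t=\{u:\pi_u>t\}$ and $\gamma_j=\sup\{t\ge0:\operatorname{rk}(E_t)\ge j\}$, with $\sup\emptyset=0$. By (6), the maximum in (9) equals $\sum_{j=1}^n\gamma_j$.

Lay out the mass of $Y_k^*$ in nonincreasing order of $\pi$, and let $Z_{jk}$ be its $j$th unit. Suppose $Z_{jk}$ has positive mass at $u$. For every $0\le t<\pi_u$,

$$
\operatorname{rk}(E_t)\ge Y_k^*(E_t)>j-1.
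$$

Integrality gives $\operatorname{rk}(E_t)\ge j$, and so $\pi_u\le\gamma_j$. Thus $\pi\cdot Z_{jk}\le\gamma_j$, and

$$
\pi\cdot\sum_{j\le k}a_{jk}Z_{jk}\le\beta\sum_j\gamma_j .
$$

This contradicts (9). ∎

### C. Performance Guarantee

We begin with the case of a budget drawn from a known distribution.

**Theorem 1.** Let $f$ be admissible, let $P$ be an integer polymatroid, and let $B(q)=\beta$. For every probability vector $\mu$ on $[n]$, there is a $\beta$-schedule with

$$
\sum_k\mu_kf(Y_k)\ \ge\ \frac{1+\beta/q}{s_q}\sum_k\mu_kf_k^* .
$$

*Proof:* The set of $\beta$-schedules is compact, so by taking limits we may assume that all $\mu_k>0$. Put $T_j=\sum_{k\ge j}\mu_k$ and $T_{n+1}=0$. For $t\in(T_{k+1},T_k]$, let $\kappa(t)=k$. Then $\kappa(t)\ge j$ exactly when $t\le T_j$. For $j\le k$, define

$$
a_{jk}=\int_{T_{k+1}}^{T_k}\frac{\xi(t/T_j)}{T_j}\,dt .
$$

By Lemma 1(ii), $\sum_{k\ge j}a_{jk}=\beta$. Take the pieces from Lemma 2 and set

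$$
Y_l=\sum_{j\le l}\ \sum_{k\ge j}a_{jk}Z_{jk}.
$$

These allocations are nested, $\|Y_l\|=\beta l$, and $Y_n\in\beta P$. They therefore form a $\beta$-schedule.

For $t\in(0,1]$, let

$$
G(t)=g(Y_{\kappa(t)}),\qquad b(t)=f(Y_{\kappa(t)})-G(t)\cdot Y_{\kappa(t)}.
$$

By (5), $b(t)\ge f(0)\ge0$. Since $\kappa$ is nonincreasing, every coordinate of $G$ is nonnegative and nondecreasing. Integrating over $t$ gives

$$
\sum_l\mu_lf(Y_l)=\int_0^1b\ +\ \sum_{j\le k}a_{jk}\,Z_{jk}\cdot\int_0^{T_j}G. \tag{10}
$$

We next bound each optimum using tangent planes taken at the same or larger budgets. For $s\in[1,s_q]$, (5) gives

$$
f^*_{\kappa(t)}\le b(t/s)+G(t/s)\cdot Y^*_{\kappa(t)}. \tag{11}
$$

Multiply (11) by $h'(s)\ge0$ and integrate over $s\in[1,s_q]$ and $t\in(0,1]$. The left side becomes $h(s_q)\sum_k\mu_kf_k^*$.

By Lemma 1(ii), the first term on the right becomes

$$
\int_1^{s_q}s\,h'(s)\Big(\int_0^{1/s}b\Big)ds\ \le\ \int_0^1b .
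$$

For the second term, fix $t$ and let $k=\kappa(t)$. Then $t\le T_j$ for all $j\le k$. Write $Y_k^*=\sum_jZ_{jk}$ and apply Lemma 1(iii) to each coordinate of $G$, with $T=T_j$:

$$
\int_1^{s_q}h'(s)\,G(t/s)\cdot Y_k^*\,ds\ \le\ \sum_{j=1}^k\frac{\xi(t/T_j)}{T_j}\,Z_{jk}\cdot\int_0^{T_j}G .
$$

The integral of this bound over $t$ is exactly the last sum in (10). Hence $h(s_q)\sum_k\mu_kf_k^*\le\sum_l\mu_lf(Y_l)$, and Lemma 1(i) finishes the proof. ∎

**Theorem 2.** Under the assumptions of Theorem 1, there is a single $\beta$-schedule with

$$
f(Y_M)\ \ge\ \frac{1+\beta/q}{s_q}\,f_M^*\ \ge\ \rho(\beta)f_M^*\qquad\text{for every }M\in[n].
$$

In particular, some 1-schedule has $f(Y_M)\ge(2/e)f_M^*$ for every $M$. For the caching gain $L$ with rational data and rational $\beta$, program (4) finds such a schedule in polynomial time.

*Proof:* Let $\nu$ range over probability vectors on the budgets with $f_k^*>0$. If there are no such budgets, the claim is trivial. The function $\sum_k\nu_kf(Y_k)/f_k^*$ is continuous, concave in the schedule, and linear in $\nu$. Both domains are compact and convex, so the minimax theorem [14] gives

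$$
\max_{Y}\min_k\frac{f(Y_k)}{f_k^*}=\min_\nu\max_Y\sum_k\nu_k\frac{f(Y_k)}{f_k^*}.
$$

For each $\nu$, apply Theorem 1 with $\mu_k$ proportional to $\nu_k/f_k^*$. It shows that the inner maximum on the right is at least $(1+\beta/q)/s_q$. Finally, (4) maximizes the left side when $f=L$. ∎

### D. Implementation Considerations

The schedule is computed centrally, once for a given demand, and each node keeps its own rows of $Y_1,\dots,Y_n$. A budget change then requires only the broadcast of one integer. After an increase each node appends coded symbols, and after a cut it drops those it added most recently.

Nodes need not switch at the same time. Take $\beta=1$, and suppose the budgets currently known to the nodes all lie between $M^-$ and $M^+$. The network's allocation then lies between $Y_{M^-}$ and $Y_{M^+}$. It respects every node limit, uses at most $M^+$ storage, and has gain at least $(2/e)L^*_{M^-}$.

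## VI. Tightness

**Theorem 3.** For every $\beta\ge1$ and $\epsilon>0$, there are a cache network, budgets $M_1<\dots<M_H$ with $F^*_{M_k}>0$, and weights $\mu_k>0$ such that every $\beta$-schedule satisfies

$$
\sum_{k=1}^H\mu_kL(Y_{M_k})\ \le\ (\rho(\beta)+\epsilon)\sum_{k=1}^H\mu_kF^*_{M_k}. \tag{12}
$$

The network has one server, its link costs are 0 or 1, and the routes of each item form a tree.

The network consists of tiers of rapidly growing size, so that a tier becomes useful only when the budget reaches its scale. Items of class $m$ have private caches in tier $m$. Storing them in an earlier tier helps only until these caches become affordable. The storage costs are chosen so that, under the weights $\mu$, all such temporary uses of a tier are equally valuable.

*Proof:* Choose a rational $q\ge1$ with $(1+\beta/q)/s_q<\rho(\beta)+\epsilon$. We use the functions $\ell$ and $\sigma$ for this $q$. Their properties (7) do not require $B(q)=\beta$.

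*1) The network.* There are $H$ tiers and $3H$ item classes. For $j\le H$ and $j<m\le3H$, put $d_{jm}=1-j/m$. Choose integers as follows:

- $Q=(3H)!$, so that each $Qd_{jm}$ is an integer in $[Q]$;
- $A\ge3H^2$, with $A/q$ an integer;
- $K\ge4\beta Q$, with $K$ a multiple of $Q!$.

Class $m$ consists of the items $(m,\alpha,\omega)$ with $\alpha\in[A]$ and $\omega\in\mathbb Z_Q$. Each item has total request rate $1/(AQ)$, so each class has rate 1.

Tier $j$ has *shared* nodes $(j,x,\omega')$, with $x\in[K^j]$ and $\omega'\in\mathbb Z_Q$, each of capacity $AQ/q$. It also has $K^j$ *private* nodes of capacity 1 for each item of class $j$.

A request for $(m,\alpha,\omega)$ visits one node in each of the tiers $\min\{m,H\},\dots,1$ and then the server. In a tier $j<m$, the item's traffic is spread evenly over the $K^jQd_{jm}$ shared nodes with $\omega'\in\{\omega+1,\dots,\omega+Qd_{jm}\}$. In tier $m$, if $m\le H$, it is spread evenly over the item's private nodes.

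Since $Q!$ divides $K$, the number of nodes that an item uses in one tier divides the number it uses in the next higher tier. Its routes can therefore be arranged as a tree with these even shares. Links at the server cost 1, and all other links cost 0.

Let $M_k$ be the total capacity of tiers $1,\dots,k$. Then

$$
M_k=\sum_{j\le k}K^j(AQ^2/q+AQ)\le4AQ^2K^k .
$$

Put $\mu_k=\frac1k-\frac1{k+1}$ and $\eta=\sum_{k=1}^H\frac1k$.

*2) Optimal allocations.* We claim that

$$
F^*_{M_k}\ge s_qk-3. \tag{13}
$$

We use only tiers $1,\dots,k$, so the budget holds whenever the node limits do. Store classes $1,\dots,k$ at their private nodes. For $k<m\le s_qk-1$ and $j\le k$, let $\theta_{jm}$ be the measure of

$$
I_{jm}=\{\tau\in[m,m+1]:\ j-1<k\,\sigma(\tau/k)\le j\}.
$$

Then $\sum_j\theta_{jm}=1$. For $\tau\in I_{jm}$, (7) gives

$$
d_{jm}\le1-\frac{k\,\sigma(\tau/k)}{\tau}=\ell(\tau/k)=-\frac1q\,\frac{d}{d\tau}\big[k\,\sigma(\tau/k)\big].
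$$

For fixed $j$, the decreasing function $k\sigma(\tau/k)$ maps $\bigcup_mI_{jm}$ into an interval of length 1. Integrating yields $\sum_md_{jm}\theta_{jm}\le1/q$.

For each such $m$, assign $\lfloor A\theta_{jm}\rfloor$ of the indices $\alpha$ to tier $j$, using disjoint sets of indices for different tiers. If $\alpha$ is assigned to tier $j$, store each item $(m,\alpha,\omega)$ at all the nodes it uses in that tier. This serves all requests for these $Q$ items and puts exactly $Qd_{jm}$ of them on each shared node of the tier. The load of a shared node is therefore at most

$$
AQ\sum_md_{jm}\theta_{jm}\le AQ/q .
$$

Without the floors, at least $s_qk-2$ classes would be served completely. The floors lose at most $3H^2/A\le1$, which proves (13). Consequently,

$$
\sum_k\mu_kF^*_{M_k}\ge s_q(\eta-1)-3\ge s_q\eta-6. \tag{14}
$$

*3) Nested allocations.* Fix a $\beta$-schedule, and let $R_{vi}$ be the total rate of requests for $i$ whose paths contain $v$. For $j\le H$ and $m>j$, define

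$$
z_{jm}=\sum_{v\text{ in tier }j}\ \sum_{i\text{ in class }m}R_{vi}\,(Y_n)_{vi}.
$$

Each nonzero $R_{vi}$ in this sum belongs to a shared node and equals $1/(AQ^2K^jd_{jm})$. The shared nodes of tier $j$ hold at most $\beta AQ^2K^j/q$ in total. Hence

$$
\sum_{m>j}d_{jm}z_{jm}\le\beta/q. \tag{15}
$$

At budget $M_k$, classes $1,\dots,k$ contribute at most $k$ to the gain. For the other classes, bound each minimum in (1) by its linear argument. Since $Y_{M_k}\le Y_n$, their storage in tiers $1,\dots,k$ contributes at most $\sum_{j\le k<m}z_{jm}$. In higher tiers $R_{vi}\le1/(AQK^{k+1})$, so those tiers contribute at most

$$
\frac{\beta M_k}{AQK^{k+1}}\le\frac{4\beta Q}{K}\le1.
$$

Therefore

$$
L(Y_{M_k})\le k+1+\sum_{j\le k<m}z_{jm}.
$$

Multiply by $\mu_k$ and sum over $k$. The terms $k+1$ contribute $\eta$. The coefficient of $z_{jm}$ is at most $1/j-1/m=d_{jm}/j$. By (15),

$$
\sum_k\mu_kL(Y_{M_k})\le(1+\beta/q)\,\eta. \tag{16}
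$$

Since $\eta\to\infty$ as $H\to\infty$, (14) and (16) imply (12) for large $H$. ∎

**Corollary 1.** The infimum of the value of (NestedCG) over all networks is $\rho(\beta)$. The infimum in (3) is attained whenever $B(q)=\beta$. Moreover, $\rho(1)=2/e$, $\rho(\beta)<1$ for all $\beta$, and

$$
1-\rho(\beta)\sim e^{-\beta-1}\qquad(\beta\to\infty).
$$

*Proof:* Let $B(q)=\beta$. By Theorem 2, the worst-case value is at least $(1+\beta/q)/s_q\ge\rho(\beta)$. By Theorem 3 and $F_M^*\le L_M^*$, it is at most $\rho(\beta)$. The three quantities are thus equal, and $q=1$ gives $\rho(1)=2/e$.

For any $q>e^\beta$, we have $(1+\beta/q)/s_q\le e^{(\beta-\ln q)/q}<1$. Finally, if $B(q)=\beta\to\infty$, then $q\to\infty$ and $\beta=\ln q-1+o(1)$. Hence

$$
\ln\rho(\beta)=\ln(1+\beta/q)-\frac{\ln q}{q-1}=-\frac{1+o(1)}q=-(1+o(1))\,e^{-\beta-1}.\qquad∎
$$

**Corollary 2.** For every $\epsilon>0$, there is a network in which every random 1-schedule of whole items has $\mathbb E F(X_M)\le(2/e+\epsilon)F_M^*$ at some budget $M$. Thus randomized incremental maximization of a coverage function over a partition matroid cannot guarantee a ratio above $2/e$.

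*Proof:* Inequality (12) holds for every realization, and $F=L$ on 0–1 allocations. Take expectations. ∎

The same constant applies when the operator cannot choose where new storage appears.

**Corollary 3.** Suppose unit slots become available at a known sequence of nodes $v_1,\dots,v_n$. Let $P_k$ be the set of allocations that fit in the first $k$ slots. For every admissible $f$ and $\beta\ge1$, there are nested allocations $Y_k\in\beta P_k$ with $f(Y_k)\ge\rho(\beta)\max_{P_k}f$ for all $k$. The constant is optimal, already for $f=L$.

*Proof:* Choose a maximizer $Y_k^*\in P_k$ that fills all $k$ slots. Let $Z_{jk}$ be its row at node $v_j$, scaled to unit mass. Use these pieces in place of Lemma 2. The $j$th increment of the schedule then has mass $\beta$ and lies at $v_j$, so $Y_l\in\beta P_l$. The rest of the proofs of Theorems 1 and 2 is unchanged. For optimality, open the slots of the network in Theorem 3 tier by tier. ∎

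For $\beta=1$, knowing the arrival sequence but not where it stops thus raises the online ratio $1-1/e$ of [12] to exactly $2/e$.

## VII. Numerical Examples

*A small network.* Three caches already show the conflict between budgets. One core cache and two edge caches each have capacity 1. Only the link between the core and the server has a cost, equal to 1. The first item is requested at rate $1/2$ at each edge cache and is routed through the core. The second is requested at rate $1/2$ at the core.

Here $L_1^*=1$ and $L_3^*=3/2$. Suppose a 1-schedule stores an amount $x$ of the first item at the core at budget 1. Its ratios at budgets 1 and 3 are then at most $(1+x)/2$ and $1-x/3$. The smaller of these is at most $4/5$. Theorem 3 needs far larger networks to approach $2/e$.

*Over-provisioning.* Table I evaluates (3). Doubling the storage reduces the worst-case loss from about 26% to about 7%.

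**Table I. Worst-case ratio of nested fractional allocation**

| Storage factor $\beta$ | 1 | 1.25 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| Minimizing $q$ (approx.) | 1 | 1.96 | 3.4 | 8.6 | 36 |
| $\rho(\beta)$ | 0.7358 | 0.8125 | 0.8655 | 0.9286 | 0.9779 |

## VIII. Conclusions

Under known demand, a network of ideal coded caches can follow any sequence of integer budgets by only appending symbols on increases and only dropping them on cuts. It can keep $2/e$ of the optimal gain throughout. This constant is tight, as is its extension $\rho(\beta)$ to extra storage.

For whole items we have proved only the upper bound $2/e$, and we do not determine the best ratio. Our hard instances rely on node limits, so the constant may be larger when the global budget is the only constraint. It also remains open how to maintain a nested schedule in a distributed way while demand is being learned.
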